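\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\fd}[1]{\langle #1\rangle}
\newcommand{\Dtr}{\mathsf{D}_{\mathrm{tr}}}
\newcommand{\Dloc}{\mathsf{D}_{\mathrm{loc}}}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Speed Threshold in Non-Adaptive 20 Questions Estimation for Multiple Moving Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

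\begin{abstract}
We revisit non-adaptive twenty questions estimation for $k$ targets that move in the $d$-dimensional unit cube with unknown constant velocities, a model for beam tracking. With $n$ queries and maximal speed $v_+$, the achievability bound of Sun \emph{et al.} (2025) carries a penalty $nv_+$, which is of first order at every fixed speed. We replace this penalty by a threshold. Our setting has fixed $k$ and $d$, a worst-case prior, queries drawn at random in advance, and Lipschitz query-dependent noise that is Gaussian or discrete with positive transition probabilities. For every fixed speed with $0<kv_+<1$, we remove the penalty and show that the optimal resolution decays at the full rate $C(k)/(2dk)$, where $C(k)$ is the capacity. If the noise is also query-independent, our bounds agree through the third-order term, up to $O(\log\log n)$. For $k\ge2$, $kv_+\ge1$ and an excess-resolution probability $\varepsilon<1/2$, no procedure has resolution below $1/(2k)$, however many queries it uses. Hence the earlier bound fails in part of this range. The threshold disappears if the prior density has a fixed bound, or if only the locations at each time are wanted. Finally, for $\varepsilon<1/2$, deterministic queries have the same threshold, but a smaller rate when $k$ is large and the noise is query-independent.
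\end{abstract}

\section{Introduction}

The study of search with unreliable answers goes back to R\'enyi~\cite{renyi} and Ulam~\cite{ulam}. Kaspi, Shayevitz and Javidi~\cite{kaspi} let the noise depend on the size of the query and considered one target moving on a circle. Their first-order bounds meet as the maximal speed $v_+$ tends to zero. Zhou and Hero~\cite{zh} gave second-order bounds for one moving target in a cube, and Zhou, Bai and Hero~\cite{zbh} treated several stationary targets. The closest work to ours is that of Sun, Zhou, Wang, Yuan, Jiang and Hero~\cite{sun} on $k$ moving targets. Their main result~\cite[Theorem 4]{sun} states that the minimal resolution $\delta^*$ with $n$ queries and excess-resolution probability $\varepsilon$ satisfies
\begin{align}
-2dk\log\delta^*\ge nC+\sqrt{nV}\Phi^{-1}(\varepsilon)-4dk\log n-nv_++O(1),\label{old}
\end{align}
where $C$ and $V$ are the capacity and the dispersion. It also states an upper bound with the same first two terms and a remainder $O(\log n)$. At a fixed speed the two bounds differ in the first order, and \eqref{old} is empty once $v_+>C$. To our knowledge, no better bound for multiple moving targets has appeared.

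In this paper, we show that the effect of speed is decided by the product $kv_+$. Consider fixed $k$ and $d$, the channels of Section~\ref{channel}, and speeds that are at least an inverse power of $n$. If $kv_+$ is bounded by a constant less than one, we improve \eqref{old} to
\begin{align*}
-2dk\log\delta^*\ge nC+\sqrt{nV}\Phi^{-1}(\varepsilon)+\tfrac12\log n-dk\log(nv_+)-O(\log\log n).
\end{align*}
For query-independent noise, we prove a converse that matches this bound up to $O(\log\log n)$. For query-dependent noise and a fixed speed, our converse matches it up to $O(\sqrt n)$, so it determines the rate but not the second-order term. If $k\ge2$, $kv_+\ge1$ and $\varepsilon<1/2$, we prove that $\delta^*\ge1/(2k)$ for every $n$. For such $k$ and $\varepsilon$, our bound therefore covers every fixed positive speed at which the resolution can tend to zero.

As in the random coding argument of~\cite{sun}, our queries are drawn at random before the search begins. We make this randomness part of the definition of a procedure, because it cannot be removed under a worst-case prior. Indeed, we show that \eqref{old} is false for deterministic queries when $k$ is large, $\varepsilon<1/2$ and the noise is query-independent, even for slow targets.

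The speed penalty in~\cite{kaspi,zh} pays for trajectories that cross many times. We avoid it by observing that a quantized trajectory is met twice by only polynomially many others, out of exponentially many. Our decoder first rules out the trajectories that are unrelated to the true ones. A logarithmic number of finer queries then settles the choice among the rest. This recovers the locations at each time. The condition $kv_+<1$ is needed only to join the locations into trajectories.

\section{Problem Formulation}

\subsection*{Notation}
We write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$. Logarithms are natural, $\Phi$ is the standard Gaussian distribution function, and $|\calA|$ is the Lebesgue measure of a query set $\calA$. For real $x$, let $\fd{x}\in[0,1]$ be the distance from $x$ to $2\bbZ$. On vectors, $\fd{\cdot}$ acts coordinatewise. This function satisfies the triangle inequality, and
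\begin{align}
|\fd{x}-\fd{x'}|=\min\{\fd{x-x'},\fd{x+x'}\}.\label{fold}
\end{align}
The letters $K$ and $c$ denote positive constants that may change from line to line. These constants and those in $O(\cdot)$ depend only on $k,d,\varepsilon$, the channel, and the fixed numbers $\alpha,\tau,B$ introduced below.

\subsection{System Model}
We use the model of~\cite{sun}. A target has a state $\theta=(\bs,\bv)\in\Theta:=[0,1]^d\times[-v_+,v_+]^d$. It is reflected at the faces of the cube, so its location at time $i\in[0:n]$ is $l(\theta,i):=\fd{\bs+i\bv}$. Velocities matter only modulo $2$, so we take $0<v_+\le1$. In asymptotic statements $v_+$ may depend on $n$, and we always assume that
\begin{align}
n^{-\alpha}\le v_+\le1\quad\text{for some fixed }\alpha>0.\label{speed}
\end{align}
The states $\theta^k=(\theta_1,\ldots,\theta_k)$ have an unknown joint probability density function (pdf) $f$. At time $i\in[n]$, the questioner asks about a measurable set $\calA_i\subseteq[0,1]^d$. The noiseless answer $Z_i$ is $1$ if $\calA_i$ contains a target at time $i$, and $0$ otherwise.

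We call $\bs+i\bv$ the unfolded location, and we sometimes allow any $\bs\in\mathbb{R}^d$. Replacing $(s,v)$ by $(\fd{s},\pm v)$ in each coordinate, with a suitable sign, gives a state in $\Theta$ with the same trajectory. This map is piecewise isometric, so it preserves the existence of a pdf. It sends the uniform law on $[-1,1]^d\times[-v_+,v_+]^d$ to the uniform law on $\Theta$. In particular, a uniform state has a uniform location at every time.

\subsection{Query-Dependent Channel}\label{channel}
The questioner observes the output $Y_i$ of a memoryless channel $W_{|\calA_i|}$ with input $Z_i$. Either the output alphabet $\calY$ is finite, or $W_a$ adds Gaussian noise with standard deviation $h(a)\sigma$, where $\sigma>0$ and $h$ is positive and Lipschitz. Let $I(x,W)$ be the mutual information of a channel $W$ with input $\mathrm{Bern}(x)$. The capacity is
\begin{align*}
C=C(k):=\sup_{a\in[0,1]}I\big(1-(1-a)^k,W_a\big).
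\end{align*}
We assume that $C>0$ and that the supremum is attained at some $p\in(0,1)$. If $\calY$ is finite, we assume that all entries of $W_p$ are positive. We also assume that, for some $L$,
\begin{align}
\|W_a(\cdot|z)-W_p(\cdot|z)\|_{\mathrm{TV}}\le L|a-p|\quad\text{for all }a\in[0,1],\ z\in\{0,1\}.\label{lip}
\end{align}
Condition \eqref{lip} holds in the Gaussian case. In the discrete case it follows from the continuity assumption in~\cite[Eq. (2)]{sun}. The noise is \emph{query-independent} if $W_a$ does not depend on $a$.

\subsection{Definition of Query Procedure}
Let $\rho_i(\theta,\theta'):=\|l(\theta,i)-l(\theta',i)\|_\infty$. The trajectory error and the location error of estimates $\hat\theta^k\in\Theta^k$ are
\begin{align*}
\Dtr:=\max_{t\in[k]}\min_{u\in[k]}\max_{i\in[0:n]}\rho_i(\theta_t,\hat\theta_u),\qquad
\Dloc:=\max_{t\in[k]}\max_{i\in[0:n]}\min_{u\in[k]}\rho_i(\theta_t,\hat\theta_u).
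\end{align*}
The criterion of~\cite{sun} is $\Dtr$, and clearly $\Dloc\le\Dtr$.

\begin{definition}\label{def}
An $(n,k,d,\delta,\varepsilon)$-non-adaptive query procedure consists of query sets $\calA_1,\ldots,\calA_n$ and a decoder $\calY^n\to\Theta^k$ such that
\begin{align*}
\sup_f\Pr\{\Dtr>\delta\}\le\varepsilon.
\end{align*}
The sets and the decoder may be drawn jointly at random, independently of the targets and the noise, and the probability includes this draw. The minimal achievable resolution $\delta^*=\delta^*(n,k,d,\varepsilon)$ is the infimum of all $\delta$ for which such a procedure exists.
\end{definition}
For any one prior, some realization of a random procedure does at least as well as the procedure itself. Section~\ref{sec_det} considers a single deterministic procedure that must serve all priors, which is the literal wording of~\cite[Definition 3]{sun}.

\section{Main Results}

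\subsection{Preliminary Definitions}
Put $W:=W_p$, $q:=1-(1-p)^k$ and $Q_x:=(1-x)W(\cdot|0)+xW(\cdot|1)$. Let $X_1,\ldots,X_k$ be i.i.d. $\mathrm{Bern}(p)$, let $Z$ be their OR, and let $Y$ be the output of $W$ with input $Z$. Define
\begin{align*}
\imath(z;y):=\log\frac{W(y|z)}{Q_q(y)},\qquad V:=\mathrm{Var}[\imath(Z;Y)],
\end{align*}
and extend $\imath$ additively to sequences. Our assumptions give $V>0$. If several values of $p$ attain $C$, our results hold for each of them, including the one that defines the dispersion in~\cite{sun}. For $a\in[0:k]$, let
\begin{align*}
G(a):=I(X_{[a]};Y|X_{[a+1:k]})=(1-p)^{k-a}I\big(1-(1-p)^a,W\big).
\end{align*}
For $k\ge2$, let $\eta:=\frac12\min_{a\in[k-1]}(G(a)-aC/k)$. Lemma~\ref{info} shows that $\eta>0$.

Fix an integer $M$. The \emph{coarse} and \emph{fine} grids split each axis into $M$ and $nM$ equal intervals, which are half-open except for the last. The \emph{word} of a state is the sequence of fine cells that it visits at times $1,\ldots,n$. Let $\calB$ be the set of all words, and fix one representative state for each word.

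Two words are \emph{linked} if, at two or more times, the indices of their coarse cells differ by at most one in every coordinate. Every word is linked to itself. For a tuple $T\in\calB^k$, join two indices in $[k]$ if their words are linked. The connected components of this graph are the \emph{clusters} of $T$. We call $T$ \emph{separated} if it has $k$ clusters.

Algorithm~\ref{alg} activates one of the two grids at each time and gives its cells binary labels. A word \emph{occupies} the active cell that contains its fine cell. Let $z_i(T)$ be the OR of the labels of the cells that $T$ occupies at time $i$, and define the likelihood
\begin{align*}
\Lambda(T):=\prod_{i\in[n]}W(y_i|z_i(T)).
\end{align*}
For $\calJ\subseteq[k]$, a cell is \emph{private} to $\calJ$ if it is occupied by a word of $T$ with index in $\calJ$ and by no word of $T$ with index outside $\calJ$. Let $\bar W_i(T,\calJ)$ be the average of $W(y_i|z_i(T))$ over i.i.d. $\mathrm{Bern}(p)$ labels of the private cells at time $i$, with $y_i$ and the other labels held fixed. We call $T$ \emph{admissible} if
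\begin{align}
\imath(T,\calJ):=\sum_{i\in[n]}\log\frac{W(y_i|z_i(T))}{\bar W_i(T,\calJ)}\ge n\Big(\frac{\kappa C}{k}+\eta\Big)\label{test}
\end{align}
whenever $\calJ$ is a union of $\kappa$ clusters of $T$ and $1\le\kappa\le k-1$. For $k=1$, every tuple is admissible. These tests adapt the threshold rules of~\cite{zbh}. Here a whole cluster is charged as one target, since one of its words leaves only polynomially many choices for the others.

\begin{algorithm}[tb]
\caption{Two-Grid Query Procedure}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The number of queries $n$ and integers $M$ and $m\le n$
\ENSURE Estimates $\hat\theta^k$
\STATE \textbf{\emph{Query generation:}}
\STATE Independently for each $i\in[n]$, activate the fine grid with probability $m/n$, and the coarse grid otherwise.
\STATE Label all active cells i.i.d. $\mathrm{Bern}(p)$. Let $\calA_i$ be the union of the cells with label $1$ at time $i$, and collect $y^n$.
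\STATE \textbf{\emph{Decoding:}}
\STATE List the admissible tuples. If there is none, return arbitrary estimates.
\IF{the list contains a tuple that is not separated}
\STATE Pick a word $w^*$ of one such tuple. Delete every tuple that has no word within $k$ links of $w^*$.
\ENDIF
\RETURN the representatives of a tuple $\hat T$ that maximizes $\Lambda$ over the list.
\end{algorithmic}
\end{algorithm}

\subsection{A Non-Asymptotic Bound}
Our first result limits the speeds at which any achievability bound can hold.

\begin{theorem}\label{thm_wheel}
Let $k\ge2$ and $r\in[2:k]$. If $kv_+\ge r-1$ and $\varepsilon<1-1/r$, then for every $n\ge1$ and every channel, including the noiseless one,
\begin{align*}
\delta^*(n,k,d,\varepsilon)\ge\frac1{2k}.
\end{align*}
In particular, this holds whenever $kv_+\ge1$ and $\varepsilon<1/2$.
\end{theorem}

The proof is given in Section~\ref{pf_wheel}. It rests on the classical wagon-wheel effect: $k$ equally spaced points on a circle of length $2$ look the same at integer times whether they turn at velocity $1/k$ or $-1/k$. A related ambiguity, in free space and with finitely many snapshots, was studied under the name of ghost particles by Alberti \emph{et al.}~\cite{alberti}.

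Theorem~\ref{thm_wheel} contradicts \eqref{old} for $\varepsilon<1/2$ and fixed $v_+\in[1/k,C)$. An example is $k=4$ and $v_+=1/4$ over the binary symmetric channel with crossover probability $0.1$, for which $C\approx0.368$. The targets in our construction stay far apart, so they have distinct quantized trajectories, as assumed in~\cite{sun}. The step that fails is in~\cite[Section VI-A]{sun}, where the labels along different trajectories are treated as independent although the trajectories may share cells.

\subsection{Third-Order Asymptotic Bounds}
Define
\begin{align*}
\Psi_n:=nC+\sqrt{nV}\Phi^{-1}(\varepsilon)+\tfrac12\log n-dk\log(nv_+).
\end{align*}
The following theorem is our main result.

\begin{theorem}\label{thm_main}
Fix $k,d\ge1$, $\varepsilon\in(0,1)$ and a channel as in Section~\ref{channel}. Let $v_+$ satisfy \eqref{speed}.
\begin{enumerate}
\item If $kv_+\le1-\tau$ for a fixed $\tau>0$, then
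\begin{align}
-2dk\log\delta^*\ge\Psi_n-2dk\log\log n+O(1).\label{ach}
\end{align}
\item If the noise is query-independent, then
\begin{align}
-2dk\log\delta^*\le\Psi_n+O(1).\label{conv1}
\end{align}
\item For query-dependent noise,
\begin{align}
-2dk\log\delta^*\le nC+O\big(\sqrt{n/v_+}\big).\label{conv2}
\end{align}
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{pf_main}, and the bound \eqref{ach} is attained by Algorithm~\ref{alg}. The right side of \eqref{ach} exceeds that of \eqref{old} by
\begin{align*}
nv_++\big(3dk+\tfrac12\big)\log n+dk\log\frac1{v_+}-O(\log\log n).
\end{align*}
The gain is therefore linear in $n$ at a fixed speed, and at least logarithmic for slow targets. Combining Theorems~\ref{thm_wheel} and~\ref{thm_main}, for $k\ge2$, $\varepsilon\in(0,1/2)$ and every fixed $v_+\in(0,1]$,
\begin{align*}
\lim_{n\to\infty}-\frac1n\log\delta^*(n,k,d,\varepsilon)=
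\begin{cases}
\dfrac{C(k)}{2dk}&\text{if }kv_+<1,\\[2mm]
0&\text{if }kv_+\ge1.
\end{cases}
\end{align*}

The bound \eqref{conv2} identifies the rate only when $nv_+\to\infty$. It is weaker than the second-order converse stated in~\cite[Theorem 4]{sun}. The proof of that converse applies the Berry--Esseen theorem as if $Z_1,\ldots,Z_n$ were independent, which they need not be. We neither use nor confirm it for query-dependent noise.

\section{Effect of Prior Knowledge and Two Variations}

\subsection{Bounded Priors and Location Estimation}
Theorem~\ref{thm_wheel} uses highly concentrated priors, and it confuses only the way in which locations are joined over time. Removing either feature removes the threshold. Fix $B\ge1$. Let $\delta_B^*$ be the minimal resolution when the supremum in Definition~\ref{def} is restricted to pdfs that are at most $B$ times the uniform pdf. Let $\delta^*_{\mathrm{loc}}$ be the minimal resolution when all pdfs are allowed but $\Dtr$ is replaced by $\Dloc$.

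\begin{theorem}\label{thm_all}
Theorem~\ref{thm_main} holds with $\delta_B^*$ or $\delta^*_{\mathrm{loc}}$ in place of $\delta^*$. For these two quantities, \eqref{ach} holds at every speed that satisfies \eqref{speed}, without the condition $kv_+\le1-\tau$.
\end{theorem}
The proof is given in Appendix~\ref{pf_all}.

\subsection{Deterministic Queries}\label{sec_det}
Let $\delta^*_{\det}\ge\delta^*$ be the minimal resolution when Definition~\ref{def} is restricted to deterministic procedures. Let $h_{\mathrm b}$ be the binary entropy function.

\begin{theorem}\label{thm_det}
In the setting of Theorem~\ref{thm_main}, the following hold.
\begin{enumerate}
\item If $kv_+\le1-\tau$ for a fixed $\tau>0$, then $\delta^*_{\det}\le e^{-cn}$ for some $c>0$ and all large $n$.
\item If $k\ge5$, $\varepsilon<1/2$ and $r=\lfloor(k-1)/2\rfloor$, then
\begin{align*}
\limsup_{n\to\infty}-\frac1n\log\delta^*_{\det}\le\frac1d\,h_{\mathrm b}\Big(\frac{2}{r(r+1)}\Big).
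\end{align*}
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{pf_det}. By the first claim and Theorem~\ref{thm_wheel}, for $k\ge2$ and $\varepsilon<1/2$, the threshold for deterministic queries is also $kv_+=1$. The bound in the second claim has order $(\log k)/(dk^2)$. For query-independent noise, $C$ does not depend on $k$, so this bound is below $C/(2dk)$ when $k$ is large. Thus random queries are necessary in Theorem~\ref{thm_main}, and also in \eqref{old}.

\section{Proof of the Non-Asymptotic Bound (Theorem \ref{thm_wheel})}\label{pf_wheel}

\subsection{Configurations with Identical Answers}
For $b\in[r]$, let $\nu_b:=(2b-r-1)/k$, so that $|\nu_b|\le v_+$. Let $\mathbf e_1$ be the first unit vector. Given $\mathbf u\in\mathbb R^d$, configuration $b$ places target $t\in[k]$ at the unfolded location
\begin{align*}
\mathbf u+(2t/k+i\nu_b)\mathbf e_1
\end{align*}
at time $i$. Since $\nu_b-\nu_{b'}\in(2/k)\bbZ$, the set of the $k$ locations at time $i$ does not depend on $b$. Neither do the answers to any queries.

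Let $u_1=1/(2k)$ and take two different pairs $(t,b)$ and $(t',b')$. At any time, their unfolded first coordinates are $x=u_1+a/k$ and $x'=u_1+a'/k$, where $a$ and $a'$ are integers of equal parity. Hence $x+x'$ is an odd multiple of $1/k$, and $\fd{x+x'}\ge1/k$. Moreover, $\fd{x-x'}\ge2/k$ at time $0$ if $t\ne t'$, and at time $1$ if $t=t'$. By \eqref{fold}, any two of the $rk$ trajectories are at distance at least $1/k$ at time $0$ or time $1$. If $|u_1-1/(2k)|\le\zeta$, the same holds with $1/k-2\zeta$.

\subsection{A Prior with a Density}
Fix a procedure and $\delta<1/(2k)$, and choose $\zeta>0$ with $2\delta<1/k-2\zeta$. Let $b$ be uniform on $[r]$. Independently, let $\bU$ be uniform on the cube with center $\mathbf e_1/(2k)$ and half-side $\zeta$. Call the resulting configuration \emph{ideal}.

To form the actual configuration, fix $\xi>0$ and perturb each target independently. Add a uniform vector in $[-\xi,\xi]^d$ to its unfolded initial location. Draw its velocity uniformly from the part of $[-v_+,v_+]^d$ within $\ell_\infty$ distance $\xi$ of $\nu_b\mathbf e_1$. The actual states have a joint pdf. Each unfolded location is displaced by at most $(n+1)\xi$, and the displacement is independent of $\bU$.

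Translation is continuous in $L^1$ on bounded sets, and $\bU$ has a bounded density. Hence, for any measurable $\calA$, the probability that the displacement moves a target into or out of $\calA$ tends to zero as $\xi\to0$. By dominated convergence, the same is true for random queries. We may therefore couple the actual and ideal experiments so that their estimates coincide with probability $1-o(1)$ as $\xi\to0$.

If the estimates coincide and $\Dtr\le\delta$ in the actual experiment, then $\Dtr\le\delta':=\delta+(n+1)\xi$ in the ideal one. For small $\xi$ we have $2\delta'<1/k-2\zeta$. Each estimate is then $\delta'$-close to at most one of the $rk$ trajectories, so $k$ estimates succeed for at most one value of $b$. In the ideal experiment, $b$ is independent of the pair formed by $\bU$ and the estimates. The actual success probability is thus at most $1/r+o(1)$. Hence $\sup_f\Pr\{\Dtr>\delta\}\ge1-1/r>\varepsilon$, which proves Theorem~\ref{thm_wheel}.

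\section{Proof of the Asymptotic Bounds (Theorem \ref{thm_main})}\label{pf_main}
In this section and the appendices, $n$ is sufficiently large.

\subsection{Supporting Lemmas}
The second part of the first lemma is an instance of an inequality of Yavas, Kostina and Effros~\cite[Lemma 2]{yavas}. We include its short proof.

\begin{lemma}\label{info}
(a) The information density of any binary-input channel, under any input law, has second moment at most $3$. (b) The function $G$ is non-decreasing, and $G(a)>aC/k$ for $a\in[k-1]$.
\end{lemma}
\begin{proof}
(a) The density is $\log P(Z|Y)-\log P(Z)$. Both logarithms are non-positive, so its square is at most the sum of their squares. Since $x\log^2x\le4/e^2$ on $[0,1]$, the second moment is at most $16/e^2<3$.

(b) We have $G(0)=0$, $G(k)=C$ and $G(a)-G(a-1)=I(X_a;Y,X_{[a+1:k]})$. By symmetry, these non-negative increments do not increase with $a$. The first exceeds the last by $I(X_1;X_{[2:k]}|Y)$. This is positive for $k\ge2$: if $W(y|0)\ne W(y|1)$, the posterior odds of $X_1$ given $Y=y$ depend on whether $X_{[2:k]}$ is zero. So $G$ is concave and not linear, which gives the claim.
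\end{proof}

The next lemma refines the trajectory counts in~\cite{kaspi,zh}.

\begin{lemma}\label{count}
Let $v_+M\ge1$. (a) Suppose that a grid with $M_i\in\{M,nM\}$ intervals per axis is used at time $i$. Then the states produce at most $(Knv_+(\sum_iM_i)^2)^d$ sequences of cells. In particular, $|\calB|\le(Kn^5M^2)^d$. (b) Each word is linked to at most $n^{11d}$ words.
\end{lemma}
\begin{proof}
Consider one coordinate. The sequence of intervals visited is constant on each region, edge and vertex of the arrangement of the lines $s+iv\in\bbZ/M_i$, $i\in[n]$, in the $(s,v)$-plane. Suppose that $N_1$ lines meet an open convex set and $N_2$ pairs of them cross in it. The set then contains at most $1+N_1+N_2$ regions, $N_1+2N_2$ edges and $N_2$ vertices.

(a) Take the set $(-1,2)\times(-2v_+,2v_+)$. Then $N_1\le8n\sum_iM_i\le8nv_+(\sum_iM_i)^2$. Let $i<j$. One of $M_i,M_j$ divides the other, so a crossing of lines for these two times has $(j-i)v\in\bbZ/\max\{M_i,M_j\}$. This leaves at most $5nv_+\max\{M_i,M_j\}$ values of $v$, each with at most $4\min\{M_i,M_j\}$ values of $s$. Thus $N_2\le20nv_+(\sum_iM_i)^2$. Multiplying over the coordinates gives (a).

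(b) There are at most $n^2$ choices for two times $i<j$ that witness the link. In each coordinate, each of $s+iv$ and $s+jv$ then lies in one of $Kn$ open intervals of length $4/M$. So $(s,v)$ lies in one of $Kn^2$ parallelograms. On each of them, the unfolded location at any time in $[n]$ varies by at most $12n/M$. The parallelogram therefore meets at most $Kn^3$ lines of the fine grid and yields at most $Kn^6$ sequences. The total is at most $n^2(Kn^8)^d\le n^{11d}$.
\end{proof}

The remaining lemmas use the following terms. Take two states and one coordinate, with entries $(s,v)$ and $(s',v')$. Their \emph{comparison sequences} are
\begin{align*}
\phi_\pm(i):=(s\pm s')+i(v\pm v').
\end{align*}
Given $\delta$, a time $i$ is a \emph{hit} of $\phi$ if $\fd{\phi(i)}\le\delta$. By \eqref{fold}, the two locations are within $\delta$ in this coordinate exactly when $i$ is a hit of $\phi_+$ or $\phi_-$.

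We first show that a target that is missed once is missed often. This is an approximate relative of the theorem of Crittenden and Vanden Eynden~\cite{cve} on covering by arithmetic progressions. The proof uses integer sets of a kind introduced by Heath-Brown~\cite{hb}.

\begin{lemma}\label{spread}
There is $H=H(k)\ge1$ with the following property for all $n\ge H$, $\delta>0$ and states $\theta,\theta'_1,\ldots,\theta'_k$. If $\min_u\rho_{i_0}(\theta,\theta'_u)>H\delta$ for some $i_0\in[0:n]$, then $\min_u\rho_i(\theta,\theta'_u)>\delta$ for at least $n/H$ times $i\in[n]$.
\end{lemma}
\begin{proof}
There are positive integers $g_0<\cdots<g_{2k}$ such that $g_b-g_a$ divides $g_a$ for all $a<b$. Indeed, start from $\{1\}$. If a set $\mathcal G$ has this property and $P$ is the product of its elements, then $\{P\}\cup(P+\mathcal G)$ has it too. Put $g:=g_{2k}$ and $H:=8g(2k+1)$.

For each $u$, choose a coordinate in which the distance at time $i_0$ exceeds $H\delta$. The $2k$ resulting comparison sequences all satisfy $\fd{\phi(i_0)}>H\delta$. Call a time $i$ covered if $\min_u\rho_i(\theta,\theta'_u)\le\delta$. Every covered time is a hit of one of these sequences.

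Suppose that $i_0\le n/2$. The other case is the same, with $j$ replaced by $-j$. For $1\le j\le n/(2g)$, consider the $2k+1$ times $i_0+g_aj\in[0:n]$. If all are covered, then two of them, with indices $a<b$, are hits of the same $\phi$. The number $r=g_a/(g_b-g_a)$ is an integer in $[g]$, and
\begin{align*}
\phi(i_0)=(r+1)\phi(i_0+g_aj)-r\phi(i_0+g_bj).
\end{align*}
This gives $\fd{\phi(i_0)}\le(2g+1)\delta\le H\delta$, a contradiction. So each $j$ yields an uncovered time, and a given time arises from at most $2k+1$ values of $j$. After discarding time $0$, at least $\lfloor n/(2g)\rfloor/(2k+1)-1\ge n/H$ uncovered times remain.
\end{proof}

The next lemma is the only place where the condition $kv_+<1$ is used.

\begin{lemma}\label{join}
Let $kv_+\le1-\tau$, $\lambda:=8k/\tau$, $n>\lambda$ and $0<\delta\le1/(2n)$. If $\Dloc\le\delta$, then $\Dtr\le(1+\lambda)\delta$.
\end{lemma}
\begin{proof}
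Fix a target. Some estimate is within $\delta$ of it at $n/k$ or more times. Fix a coordinate. The two comparison sequences have at least $n/k$ hits in total, and their slopes satisfy
\begin{align*}
|v+v'|+|v-v'|=2\max\{|v|,|v'|\}\le2v_+.
\end{align*}
If one of them has a hit and a slope $b$ with $|b|\le\lambda\delta/n$, then $\fd{\phi(i)}\le(1+\lambda)\delta$ for all $i\in[0:n]$, as required.

Otherwise, every sequence with a hit has $|b|>\lambda\delta/n$. If $|b|>2\delta$, different hits are close to different even integers, so there are at most $n|b|/2+2$ hits. If $|b|\le2\delta$, all hits are close to the same even integer, because $n|b|+2\delta<2$. There are then at most $2\delta/|b|+1\le2n/\lambda+1$ hits. The total for both sequences is at most
\begin{align*}
nv_++\frac{4n}{\lambda}+4<\frac{n(1-\tau)}k+\frac{n\tau}{2k}+\frac{n\tau}{2k}=\frac nk,
\end{align*}
which is a contradiction.
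\end{proof}

The last lemma uses a standard argument from Diophantine approximation, in the style of Vinogradov.

\begin{lemma}\label{volume}
Let $0<\delta\le1/(2n)$, fix any $\hat\theta^k$, and let $\theta^k$ be uniform on $\Theta^k$. Then
\begin{align*}
\Pr\{\Dloc\le\delta\}\le\mu:=\Big(\frac{K\delta^2}{nv_+}\Big)^{dk}.
\end{align*}
\end{lemma}
\begin{proof}
Suppose that $\Dloc\le\delta$ and fix a target. For some estimate, every coordinate has a comparison sequence $\phi(i)=a+ib$ with at least $n/(2k)$ hits. Two of these hits differ by some $r\le4k$, so $\fd{rb}\le2\delta$. Some residue class modulo $r$ contains at least $n/(8k^2)$ hits. Hence two hits differ by $jr$, where $n/(16k^2)\le j\le n$. Since $j\fd{rb}\le2n\delta\le1$, we have $j\fd{rb}=\fd{jrb}\le2\delta$. Therefore
\begin{align*}
\fd{rb}\le32k^2\delta/n,\qquad\fd{ra}\le r\delta+n\fd{rb}\le36k^2\delta.
\end{align*}
For any $x'$ and $\xi>0$, the set $\{x\in[-1,1]:\fd{r(x+x')}\le\xi\}$ has length at most $2\xi$. For a given estimate, coordinate, sign and $r$, the two displayed conditions thus have probability at most $K\delta\cdot\delta/(nv_+)$. There are boundedly many choices of these, and the coordinates and targets are independent. The claim follows.
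\end{proof}

\subsection{Achievability}\label{pf_ach}

\subsubsection{Choice of Parameters}
Let $p_0:=\min\{p,(1-p)^k\}$. Let $\beta:=\int\sqrt{W(y|0)W(y|1)}\,\mathrm dy<1$, where the integral is a sum if $\calY$ is finite. Put
\begin{align*}
c_0:=\frac{(1-\beta)p_0^2}{H},\qquad m:=\Big\lceil\frac{34dk^2}{c_0}\log n\Big\rceil,\qquad N:=\big(nv_+(mnM)^2\big)^d.
\end{align*}
Let $M$ be the largest integer such that
\begin{align}
k\log N\le nC+\sqrt{nV}\Phi^{-1}(\varepsilon)+\tfrac12\log n-K_1,\label{choice}
\end{align}
where the constant $K_1$ is chosen below. Then $M$ grows exponentially, and \eqref{choice} is an equality up to $o(1)$. By Lemma~\ref{count}(a) and \eqref{speed},
\begin{align}
|\calB|\le\exp\big(nC/k+O(\sqrt n)\big).\label{size}
\end{align}
The size $|\calA_i|$ is an average of at least $M^d$ labels, so $\bbE\big||\calA_i|-p\big|\le M^{-d/2}$. By \eqref{lip}, replacing every $W_{|\calA_i|}$ by $W$ changes any probability by at most $LnM^{-d/2}=O(1/n)$. We make this replacement from now on.

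\subsubsection{Excess-Resolution Events}
Fix arbitrary true states, and let $T_0$ be the tuple of their words. All bounds below are uniform in these states. Call $T$ \emph{bad} if its representatives have $\Dloc>H/(nM)$.

Let $\calN_R$ be the set of words within $R$ links of a true word. This set is not random, and $|\calN_R|\le kn^{11dR}$ by Lemma~\ref{count}(b). Let $\kappa_R(T)$ be the number of clusters of $T$ that have no word in $\calN_R$. The words of all other clusters lie in $\calN_{R+k-1}$. Define the following events:
\begin{itemize}
\item $\calE_1$: the tuple $T_0$ is not admissible;
\item $\calE_2$: for some $R\in\{1,2k\}$, an admissible $T$ has $1\le\kappa_R(T)\le k-1$;
\item $\calE_3$: the tuple $T_0$ is separated, and some $T$ with $\kappa_1(T)=k$ has $\Lambda(T)\ge\Lambda(T_0)$;
\item $\calE_4$: some bad $T\in(\calN_{3k})^k$ has $\Lambda(T)\ge\Lambda(T_0)$.
\end{itemize}
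We claim that $\hat T$ is not bad if none of these events occurs. In view of $\calE_4$, it suffices to show that $T_0$ is in the final list and that $\hat T\in(\calN_{3k})^k$.

Suppose first that all admissible tuples are separated. Then nothing is deleted, $T_0$ is separated, and $\Lambda(\hat T)\ge\Lambda(T_0)$. Since $\calE_2$ and $\calE_3$ do not occur, $\kappa_1(\hat T)=0$. Hence $\hat T\in(\calN_k)^k$.

Otherwise, $w^*$ belongs to an admissible tuple $T_1$ with fewer than $k$ clusters. Since $\calE_2$ does not occur, $\kappa_1(T_1)=0$, and so $w^*\in\calN_k$. Thus $T_0$ is not deleted. Moreover, $\hat T$ has a word in $\calN_{2k}$, so $\kappa_{2k}(\hat T)\le k-1$. Using $\calE_2$ again, we get $\kappa_{2k}(\hat T)=0$ and $\hat T\in(\calN_{3k})^k$. This proves the claim.

\subsubsection{The Event $\calE_1$}
Condition on the active grids. Let $\calJ$ be a union of $\kappa\in[k-1]$ clusters of $T_0$. At time $i$, suppose that $T_0$ occupies $a_i$ cells private to $\calJ$ and $b_i\le k-a_i$ other cells. The $i$-th term of $\imath(T_0,\calJ)$ is zero if one of the other cells has label $1$. Otherwise, it is the information density of $W$ with input $\mathrm{Bern}(1-(1-p)^{a_i})$. Its variance is therefore at most $3$, and its mean is
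\begin{align*}
(1-p)^{b_i}I\big(1-(1-p)^{a_i},W\big)\ge G(a_i)\ge0.
\end{align*}
Two words in different clusters share an active cell at most once. So $a_i\ge\kappa$ at all but $k^2$ times, and Lemma~\ref{info} gives $\bbE[\imath(T_0,\calJ)]\ge(n-k^2)(\kappa C/k+2\eta)$. The terms are independent. Chebyshev's inequality and a union bound over $\calJ$ give $\Pr\{\calE_1\}=O(1/n)$.

\subsubsection{The Event $\calE_2$}
Condition on the active grids. Fix $T$ with $\kappa_R(T)=\kappa\in[k-1]$, and let $\calJ$ be the union of its clusters that avoid $\calN_R$. No word with index in $\calJ$ is linked to a true word. Hence, at all but $k^2$ times, no private cell is occupied by $T_0$.

At such a time, the private labels are independent of $Y_i$ and the other labels, so the ratio in \eqref{test} has mean $1$. At any time, this ratio is at most $1/p_0$, because redrawing the private labels reproduces $z_i(T)$ with probability at least $p_0$. By independence over time and Markov's inequality,
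\begin{align*}
\Pr\{T\text{ is admissible}\}\le p_0^{-k^2}\exp\big(-n(\kappa C/k+\eta)\big).
\end{align*}
To count such tuples, choose one word from each of these $\kappa$ clusters. Every word of $T$ is within $3k$ links of a chosen word or a true word. So there are at most $|\calB|^\kappa(2kn^{33dk})^k$ tuples. By \eqref{size}, $\Pr\{\calE_2\}\le\exp(-n\eta+O(\sqrt n))$. For $k=1$, the events $\calE_1$ and $\calE_2$ are empty.

\subsubsection{The Event $\calE_3$}
This step follows the random coding union analysis of~\cite{ppv,poly}, with a correction for shared cells. Assume that $T_0$ is separated. The fine grid is active more than $2m$ times with probability at most $e^{-m/3}\le1/n$. Condition on grids for which this does not happen.

The value $\Lambda(T)$ depends on $T$ only through the active cells that its words occupy. By Lemma~\ref{count}(a), it suffices to consider at most $KN^k$ tuples with $\kappa_1(T)=k$. Fix one of them. The $2k$ words of $T$ and $T_0$ are pairwise unlinked, so they occupy $2k$ different cells at all but $2k^2$ times. Given $(Z^n,Y^n)$, the variables $z_i(T)$ are independent, and they are $\mathrm{Bern}(q)$ outside these exceptional times. Since $\min\{q,1-q\}\ge p_0$, their conditional law is at most $p_0^{-2k^2}$ times the law of an i.i.d. $\mathrm{Bern}(q)$ sequence $\bar Z^n$.

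Choose $c>0$ so that the set
\begin{align*}
\calY_0:=\{y:c\le|\imath(1;y)-\imath(0;y)|\le1/c\}
\end{align*}
has probability at least $2c$ under both inputs. With probability $1-O(1/n)$, at least $cn$ outputs lie in $\calY_0$. Fix such a $y^n$, and let $\tilde Z_i\sim P_{Z|Y}(\cdot|y_i)$ be independent. The terms $\imath(\tilde Z_i;y_i)$ with $y_i\in\calY_0$ are bounded, and their variances are bounded away from zero. By the Berry--Esseen theorem, their sum lies in any unit interval with probability at most $K/\sqrt n$. Adding the other, independent terms preserves this bound. For every $x$, a change of measure now gives
\begin{align*}
\Pr\{\imath(\bar Z^n;y^n)\ge x\}=\bbE\big[e^{-\imath(\tilde Z^n;y^n)}\mathbf 1\{\imath(\tilde Z^n;y^n)\ge x\}\big]\le\frac{K}{\sqrt n}\sum_{j\ge0}e^{-x-j}.
\end{align*}
The inequality $\Lambda(T)\ge\Lambda(T_0)$ is equivalent to $\imath(z^n(T);Y^n)\ge\imath(Z^n;Y^n)$. Take $x=\imath(Z^n;Y^n)$ and apply the union bound. With $\gamma:=k\log N-\frac12\log n+K$,
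\begin{align*}
\Pr\{\calE_3\}&\le\bbE\big[\min\{1,e^{\gamma-\imath(Z^n;Y^n)}\}\big]+O(1/n)\\
&=\Pr\{\imath(Z^n;Y^n)-\Xi\le\gamma\}+O(1/n),
\end{align*}
where $\Xi$ is an independent standard exponential variable. The variable $\imath(Z^n;Y^n)-\Xi$ is a sum of $n+1$ independent terms with bounded third absolute moments. All but at most $k^2+1$ of them have mean $C$ and variance $V$. The Berry--Esseen theorem and \eqref{choice} yield
\begin{align}
\Pr\{\calE_3\}\le\Phi\Big(\Phi^{-1}(\varepsilon)-\frac{K_1}{\sqrt{nV}}\Big)+\frac K{\sqrt n},\label{e3}
\end{align}
where $K$ does not depend on $K_1$.

\subsubsection{The Event $\calE_4$}
Here we average over the active grids as well. Let $T$ be bad. By Lemma~\ref{spread} with $\delta=1/(nM)$, there are at least $n/H$ times at which some fine cell of $T_0$ is not a fine cell of $T$. At each such time,
\begin{align*}
\Pr\{z_i(T)\ne Z_i\}\ge\frac mn\,p(1-p)^k\ge\frac mn\,p_0^2.
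\end{align*}
By Markov's inequality and independence over time,
\begin{align}
\Pr\{\Lambda(T)\ge\Lambda(T_0)\}\le\bbE\sqrt{\frac{\Lambda(T)}{\Lambda(T_0)}}=\prod_{i\in[n]}\big(1-(1-\beta)\Pr\{z_i(T)\ne Z_i\}\big)\le e^{-c_0m}.\label{bhat}
\end{align}
Since $|\calN_{3k}|^k\le k^kn^{33dk^2}$, the choice of $m$ gives $\Pr\{\calE_4\}=O(1/n)$.

\subsubsection{Final Steps}
By \eqref{e3}, a large enough constant $K_1$ makes the sum of all the above error terms at most $\varepsilon-n^{-1/2}$. Hence, for all true states and every speed that satisfies \eqref{speed},
\begin{align}
\Pr\{\Dloc>H/(nM)\}\le\varepsilon-n^{-1/2}.\label{loc}
\end{align}
By the choice of $M$ and $m$,
\begin{align}
2dk\log(nM)=\Psi_n-2dk\log\log n+O(1).\label{rate}
\end{align}
If $kv_+\le1-\tau$, Lemma~\ref{join} turns \eqref{loc} into $\delta^*\le(1+8k/\tau)H/(nM)$. Together with \eqref{rate}, this proves \eqref{ach}.

\subsection{Converse}\label{pf_conv}

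\subsubsection{Reduction to an Information Density}
We prove \eqref{conv1} and \eqref{conv2} for every $\delta$ such that some procedure has $\Pr\{\Dloc\le\delta\}\ge1-\varepsilon$ under the uniform prior. This suffices because $\Dloc\le\Dtr$. By averaging, we may take the procedure to be deterministic. We may also assume that $\delta\le1/(2n)$, since both bounds are trivial otherwise.

Let $P(y^n|z^n)$ be the channel law for the given queries. Let $Q$ be a density on $\calY^n$ of total mass at most one, and let $\gamma$ be real. By Lemma~\ref{volume}, applied to the estimates for each $y^n$, the event that $\Dloc\le\delta$ and $P(Y^n|Z^n)\le e^\gamma Q(Y^n)$ has probability at most $e^\gamma\mu$. Therefore
\begin{align}
1-\varepsilon\le\Pr\Big\{\log\frac{P(Y^n|Z^n)}{Q(Y^n)}>\gamma\Big\}+e^\gamma\mu,\label{meta}
\end{align}
where
\begin{align}
-\log\mu=-2dk\log\delta+dk\log(nv_+)+O(1).\label{mu}
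\end{align}

\subsubsection{Query-Independent Noise}
We use a binary-input version of the output distribution of Tomamichel and Tan~\cite{tt}. Write $I(x):=I(x,W)$. This function is maximal at $q$. On $(0,1)$, it satisfies
\begin{align*}
I'(x)=D(W(\cdot|1)\|Q_x)-D(W(\cdot|0)\|Q_x),\qquad I''(x)=-\int\frac{(W(y|1)-W(y|0))^2}{Q_x(y)}\,\mathrm dy<0.
\end{align*}
Fix a small $\zeta>0$. Let $J:=\lfloor\zeta\sqrt n\rfloor$, let $x_j:=q+j/\sqrt n$ for $|j|\le J$, and put
\begin{align*}
Q:=\frac13\sum_{|j|\le J}2^{-|j|}Q_{x_j}^n.
\end{align*}
Condition on $Z^n=z^n$, and let $x$ be the fraction of ones in $z^n$. Among the points $x_j$ in the closed interval between $q$ and $x$, take the one closest to $x$. The logarithm in \eqref{meta} is at most $S+|j|\log2+\log3$, where
\begin{align*}
S:=\sum_{i\in[n]}\log\frac{W(Y_i|z_i)}{Q_{x_j}(Y_i)}.
\end{align*}
The terms of $S$ are independent. Since $(x-x_j)I'(x_j)\le0$,
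\begin{align*}
\bbE[S]=n\big(I(x_j)+(x-x_j)I'(x_j)\big)\le nI(x_j)\le nC-cj^2.
\end{align*}
The derivative of $\log Q_x(y)$ in $x$ is bounded near $q$, uniformly in $y$. Hence the terms of $S$ have bounded third absolute moments, and $\mathrm{Var}[S]/n$ is a Lipschitz function of $(x,x_j)$. Its value at $(q,q)$ is $V$, because $I'(q)=0$ means that $\bbE[\imath(Z;Y)|Z]$ is constant.

Suppose that $|j|<J$. Then $|x-q|\le(|j|+1)/\sqrt n$. The standard deviation of $S$ is thus $\sqrt{nV}+O(|j|+1)$, and it is at least $\sqrt{nV}/2$ if $\zeta$ is small. By the Berry--Esseen theorem, with probability at least $\varepsilon+n^{-1/2}$,
\begin{align*}
S+|j|\log2+\log3\le nC+\sqrt{nV}\Phi^{-1}(\varepsilon)-cj^2+K(|j|+1).
\end{align*}
The right side is at most $\gamma:=nC+\sqrt{nV}\Phi^{-1}(\varepsilon)+K_2$, for a constant $K_2$ that does not depend on $j$. If instead $|j|=J$, then $\bbE[S]\le nC-cn$. By Chebyshev's inequality, the logarithm in \eqref{meta} then exceeds $\gamma$ with probability $O(1/n)$.

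For every $z^n$, the conditional probability of the event in \eqref{meta} is therefore at most $1-\varepsilon-n^{-1/2}$. Hence $-\log\mu\le\gamma+\frac12\log n$, and \eqref{mu} gives \eqref{conv1}.

\subsubsection{Query-Dependent Noise}
Write the $k$ locations at time $i$ as $\fd{\bU+i\bV}$, where $\bU$ is uniform on $(\mathbb R/2\bbZ)^{dk}$ and $\bV$ is independent and uniform on $[-v_+,v_+]^{dk}$. Then $Z_i\sim\mathrm{Bern}(1-(1-|\calA_i|)^k)$. Let $Q$ be the product of the marginal laws of the $Y_i$. The logarithm in \eqref{meta} becomes $\sum_i\imath_i$, where $\imath_i$ is the information density of $(Z_i,Y_i)$. We have $\bbE[\imath_i]\le C$, and $\mathrm{Var}[\imath_i]\le3$ by Lemma~\ref{info}(a).

The $Z_i$ may be dependent, so we bound the variance of the sum directly. We can write
\begin{align*}
\bbE[\imath_i|\bU,\bV]-\bbE[\imath_i]=\psi_i(\bU+i\bV)
\end{align*}
for a square-integrable function $\psi_i$ of mean zero. Parseval's identity in $\bU$ gives
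\begin{align*}
\bbE\Big|\sum_i\psi_i(\bU+i\bV)\Big|^2=\sum_{\mathbf r\in\bbZ^{dk}\setminus\{0\}}\bbE\Big|\sum_i\hat\psi_i(\mathbf r)e^{\sqrt{-1}\,\pi i\,\mathbf r\cdot\bV}\Big|^2\le\frac1{v_+}\sum_{\mathbf r\ne0}\sum_i|\hat\psi_i(\mathbf r)|^2.
\end{align*}
For the inequality, take a coordinate in which $\mathbf r$ is nonzero, and enlarge the range of that coordinate of $\bV$ to $[-1,1]$. This costs a factor $1/v_+$ and makes the exponentials orthogonal.

Given $(\bU,\bV)$, the $\imath_i$ are independent. By the law of total variance,
\begin{align*}
\mathrm{Var}\Big[\sum_i\imath_i\Big]\le\frac1{v_+}\sum_i\mathrm{Var}[\imath_i]\le\frac{3n}{v_+}.
\end{align*}
Take $\gamma:=nC+\sqrt{6n/((1-\varepsilon)v_+)}$. By Chebyshev's inequality, the probability in \eqref{meta} is at most $(1-\varepsilon)/2$. Thus $-\log\mu\le\gamma+O(1)$. Now \eqref{conv2} follows from \eqref{mu} and \eqref{speed}, and Theorem~\ref{thm_main} is proved.

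\section{Conclusion}
We have determined the decay rate of the worst-case resolution for tracking $k\ge2$ targets with random non-adaptive queries, at every fixed positive speed and every $\varepsilon\in(0,1/2)$, over the channels of Section~\ref{channel}. The rate is $C(k)/(2dk)$ when $kv_+<1$ and zero otherwise. Below the threshold, and for query-independent noise, we have also found the second- and third-order terms.

Several questions remain open. Firstly, our bounds differ by $O(\log\log n)$ for query-independent noise, and by $O(\sqrt n)$ for query-dependent noise at a fixed speed. Secondly, for $\varepsilon\ge1/2$ the decoder can afford to guess among a few ambiguous configurations, and we have not located the threshold. Finally, our decoder searches exhaustively and our constants grow quickly with $k$. Efficient procedures and a growing number of targets need further ideas.

\appendix

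\subsection{Proof for Bounded Priors and Location Estimation (Theorem \ref{thm_all})}\label{pf_all}
Section~\ref{pf_conv} used only $\Dloc$ and the uniform prior, so both converse bounds apply. For $\delta^*_{\mathrm{loc}}$, the bound \eqref{ach} follows from \eqref{loc} and \eqref{rate}.

It remains to prove \eqref{ach} for $\delta^*_B$. Under the uniform law on $\Theta$, each word has probability at most $(nM)^{-d}$. By Lemma~\ref{count}(b), under any allowed prior, the probability that the words of two different targets are within two links is at most $Bk^2n^{22d}(nM)^{-d}\le n^{-1/2}$. By \eqref{loc}, with probability at least $1-\varepsilon$, this does not happen and $\Dloc\le\delta_1:=H/(nM)\le1/M$. We work on this event.

No estimated word is linked to the words of two targets. An estimate that is within $\delta_1$ of a target at two times in $[n]$ is linked to it. Since $n>k$, every target is linked to at least one estimate. There are only $k$ estimates, so every target is linked to exactly one. Each of the other estimates is within $\delta_1$ of the target at most once in $[n]$. The linked estimate is thus within $\delta_1$ at all but $k-1<n/H$ times in $[n]$. Apply Lemma~\ref{spread} with all $\theta'_u$ equal to this estimate. It gives $\Dtr\le H\delta_1$, and \eqref{rate} completes the proof.

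\subsection{Proof for Deterministic Queries (Theorem \ref{thm_det})}\label{pf_det}
\subsubsection{Achievability}
Generate the queries as in Algorithm~\ref{alg}, with $m=n$ and $M=\lceil e^{cn}\rceil$, where $0<4dkc<c_0$. Decode by maximizing $\Lambda$ over all of $\calB^k$. Call a pair $(T_0,T)$ of tuples \emph{distant} if, at $n/H$ or more times, some cell of $T_0$ is not a cell of $T$. For given labels, let
\begin{align*}
F:=L\sum_{i\in[n]}\big||\calA_i|-p\big|+\sum_{(T_0,T)\text{ distant}}\Pr\{\Lambda(T)\ge\Lambda(T_0)\},
\end{align*}
where each probability is over $Y^n\sim W^n(\cdot|z^n(T_0))$. The calculation in \eqref{bhat} and Lemma~\ref{count}(a) give
\begin{align*}
\bbE[F]\le LnM^{-d/2}+(Kn^5M^2)^{2dk}e^{-c_0n}\to0.
\end{align*}
Fix labels with $F\le\varepsilon$. By \eqref{lip} and Lemma~\ref{spread}, $\Pr\{\Dloc>H/(nM)\}\le F$ for all true states. Lemma~\ref{join} then gives $\delta^*_{\det}\le K/(nM)\le e^{-cn}$.

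\subsubsection{Converse}
We use a standard reduction from group testing (cf.~\cite{ch}). A family of sets is $r$-cover-free if no member is contained in the union of $r$ others. F\"uredi~\cite{furedi} proved that, for $r\ge2$, an $r$-cover-free family of subsets of $[n]$ has at most
\begin{align}
r+\binom{n}{\lceil 2(n-r)/(r(r+1))\rceil}\label{cff}
\end{align}
members.

Take a deterministic procedure with resolution $\delta$. Since the supremum is over all pdfs, its conditional excess-resolution probability is at most $\varepsilon$ for almost every $\theta^k$. Choose $D:=\lfloor1/(4\delta)\rfloor^d$ cubes in $[0,1]^d$ with pairwise distances greater than $2\delta$. We may assume that $D\ge2k+2$, since otherwise $\delta$ is bounded below by a constant. For each cube, draw a state with uniform initial location in that cube and uniform velocity, independently. Almost surely, every $k$-subset of these states has conditional excess-resolution probability at most $\varepsilon$. Fix such states.

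No $k$ estimates succeed for two different $k$-subsets. Since $\varepsilon<1/2$, different $k$-subsets must give different noiseless answers. Let $\mathcal F_j\subseteq[n]$ be the set of times at which the $j$-th state lies in the query set. Then different sets of $k$ indices have different unions of the $\mathcal F_j$.

Split $[D]$ into two parts of size at least $\lfloor D/2\rfloor$. Suppose that each part contains an index whose set is covered by the sets of $r$ other indices of that part. Call these two indices $j$ and $j'$. Since $2r\le k-1$, there is a set $\mathcal I$ of $k-1$ indices that contains both covers and avoids $j$ and $j'$. Then $\mathcal I\cup\{j\}$ and $\mathcal I\cup\{j'\}$ have the same union, which is impossible.

So one part gives an $r$-cover-free family, and $\lfloor D/2\rfloor$ is at most \eqref{cff}. Since $\binom nt\le e^{nh_{\mathrm b}(t/n)}$, we obtain
\begin{align*}
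-d\log\delta\le nh_{\mathrm b}\Big(\frac2{r(r+1)}\Big)+o(n),
\end{align*}
which proves the second claim.

\end{document}
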